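# Value of Sample Information under Unknown Dependence: A Perfect-Information Ceiling and a Sharp Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When the evidence identifies only a credal set, a value-of-information (VOI) analysis can report the range of each classical functional over that set. Under one measure, the expected value of sample information (EVSI) about an input tends to its expected value of partial perfect information (EVPPI). We determine how far this limit can be strengthened for the upper endpoint of the range. The credal set is given by marginal p-boxes and finitely many moment constraints, and the dependence is otherwise unknown.

The ceiling is then the upper expected value of perfect information (EVPI) about *all* inputs. For $m$ strategies, smooth net benefits and a study of precision $n$, the upper EVSI endpoint is within $O((m^2/n)^{1/3})$ of this ceiling. For Lipschitz net benefits the exponent is $1/4$. We prove matching lower bounds for every design of that precision. The cube root persists in a linear model with two uniform inputs of known correlation, where the upper endpoint equals $\frac14-(9/(128\pi n))^{1/3}+O(n^{-1/2})$. The lower endpoint is always within $O(n^{-1/2})$ of its own ceiling.

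## 1. Introduction

A research funder must decide both which input of a decision model to study and how large the study should be. In a classical analysis, EVPPI answers the first question. The speed at which EVSI approaches EVPPI answers the second. For example, suppose that the incremental net benefit is a standard normal variable, observed with normal noise of variance $1/n$. Then

$$
\mathrm{EVPPI}-\mathrm{EVSI}=\frac1{\sqrt{2\pi}}\Bigl(1-\sqrt{\tfrac n{n+1}}\Bigr)\asymp\frac1n. \tag{1}
$$

This rate underlies the familiar rule that a trial should grow like the square root of the population it serves [5, 6].

Often, however, the evidence gives only marginal distributions and perhaps a range for a correlation. Iskandar [1] proposes to report the *fixed-measure envelope*, the range of a VOI functional over all admissible measures. For finitely generated credal sets, that paper computes the EVPI envelope and shows that the generators can miss the upper EVPPI and EVSI endpoints. Its supplement proves that EVSI tends to EVPPI under a fixed measure, without a rate. Uncertain dependence is explored on a grid of correlation values, which gives an inner approximation.

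We study the full set of dependence structures. Two questions arise: what does the upper EVSI endpoint converge to, and how fast? Its limit is the upper EVPI endpoint, and the worst-case rate is much slower than (1). Table 1 lists the results.

**Table 1.** Worst-case distance of an EVSI endpoint from its ceiling.

| Endpoint | Setting | Order | Sharp? |
|---|---|---|---|
| Upper | Lipschitz net benefits | $(m^2/n)^{1/4}$ | yes |
| Upper | smooth net benefits | $(m^2/n)^{1/3}$ | yes; $n^{-1/3}$ occurs in a linear model |
| Lower | Lipschitz net benefits | at most $n^{-1/2}$ | not determined |
| Lower | smooth additive model, known marginal, normal trial | $n^{-1}$ | yes |

Maxima of VOI over priors also appear in distributionally robust optimization [3] and as additive leakage capacities [4]. Probability bounds under dependence uncertainty are studied in [2]. We know of no earlier convergence rate for an EVSI envelope under unknown dependence.

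Our proofs draw on several established ideas. Couplings in which one variable determines the other are dense among all couplings [7, 8]. The equality of the upper EVPPI and EVPI endpoints is an adaptation of that fact, and the main contribution here is the rate. The construction writes a label into the fine position of a variable, as in quantization index modulation [9] and its distribution-preserving version [10], and it uses unbiased random rounding [11]. The lower bounds lead to a variational problem similar to Müller's model of periodic microstructure [12], in which the exponent $2/3$ also appears. We count transitions in the manner of Modica and Mortola [13].

Section 2 describes the credal sets and designs. Section 3 proves the general upper and lower bounds. Section 4 finds the exact leading constant in a linear example, and Section 5 discusses the consequences.

## 2. Value of information under unknown dependence

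### 2.1 The functionals and their envelopes

Let $\mathcal A=\{0,\dots,m-1\}$, with $m\ge2$, be the set of strategies. The inputs are $\theta=(X,S)$. The studied input $X$ lies in a closed interval $J\subseteq\mathbb R$. The remaining inputs $S$ lie in a standard Borel space. Net benefits are measurable and satisfy $|\mathrm{NB}_a|\le B$. Put

$$
M=\max_a\mathrm{NB}_a,\qquad g(P)=\max_a\mathbb E_P\mathrm{NB}_a .
$$

For a signal $Z$, define

$$
W_Z(P)=\sup_\delta\mathbb E_P\,\mathrm{NB}_{\delta(Z)}(\theta),\qquad \mathrm{VOI}_Z(P)=W_Z(P)-g(P),
$$

where $\delta$ ranges over measurable policies. Randomizing the policy does not increase $W_Z(P)$. The signals $\theta$, $X$ and the data $Y$ of a study give EVPI, EVPPI and EVSI. An overline or underline denotes the supremum or infimum over the credal set $\mathcal P$.

### 2.2 Credal sets from p-boxes and moment constraints

We make three standing assumptions.

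**(A1) Marginals.** Let $\mathcal F$ be the set of all joint laws under which the CDF of $X$ lies in a p-box $[\underline F,\overline F]$ and the law of $S$ lies in a given nonempty convex set. The bounds $\underline F\le\overline F$ are CDFs supported on $J$, with densities of total variation at most $V$ on $\mathbb R$.

The bounds may coincide. The convex set for $S$ may be a single law, or it may itself be defined by p-boxes with unknown dependence.

**(A2) Moments.** The credal set is $\mathcal P=\{P\in\mathcal F:\mathbb E_P\psi\in C\}$. Here $\psi=(\psi_1,\dots,\psi_k)$ is bounded and measurable, and $C$ is a convex set that meets the relative interior of $\{\mathbb E_P\psi:P\in\mathcal F\}$. We allow $k=0$.

For example, with fixed continuous marginals, a rank correlation may be restricted to any interval that meets $(-1,1)$.

**(A3) Smoothness in the studied input.** There are $\alpha\in[1,2]$ and $L$ with the following property. For each function $b$ among the $\mathrm{NB}_a$ and the $\psi_i$, there is a measurable $\dot b$ with $|\dot b|\le L$ and

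$$
|b(x',s)-b(x,s)-\dot b(x,s)(x'-x)|\le L|x'-x|^\alpha .
$$

The case $\alpha=1$ covers Lipschitz functions. The case $\alpha=2$ covers functions with a bounded Lipschitz derivative.

### 2.3 Study designs

A design is a sampling kernel $K(dy\mid\theta)$. We use two notions of precision, for $n\ge1$.

- The design has **precision at least $n$** if some estimator $\widehat X(Y)$ has mean squared error at most $1/n$ for $X$ at every $\theta$.
- It has **precision at most $n$** if it depends on $\theta$ only through $x$ and $\|K(\cdot\mid x)-K(\cdot\mid x')\|_{\mathrm{TV}}\le\sqrt n\,|x-x'|$.

Total variation is the largest difference in the probability of an event. The *normal trial* $Y\sim\mathrm N(X,1/n)$ satisfies both conditions.

We write $\Phi$ for the standard normal CDF. We also use two standard facts about laws on the line [14, Section 2.2]. The comonotone coupling minimizes $\mathbb E|U-U'|^\alpha$ for $\alpha\ge1$. For $\alpha=1$, the minimum is the $L^1$ distance between the two CDFs.

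## 3. Convergence theory for the envelope endpoints

### 3.1 The ceiling and a rate for the upper endpoint

**Theorem 1 (Ceiling and rate).** *Assume (A1)–(A3).*

*(a) (Ceiling.) $\overline{\mathrm{EVPPI}}=\overline{\mathrm{EVPI}}$.*

*(b) (Rate.) Every design of precision at least $n$ satisfies*

$$
0\le\overline{\mathrm{EVPI}}-\overline{\mathrm{EVSI}}\le c\,\min\{1,m^2/n\}^{\alpha/(2\alpha+2)} .
$$

*The constant $c$ depends only on $B$, $L$, $V$ and the radius $r$ of Proposition 2 in the appendix.*

The proof moves $X$ slightly, so that its position reveals the best strategy. The move must respect the p-box. To gain from smoothness, it must also be almost unbiased.

**Lemma 1 (Almost unbiased encoding).** *Let $(X,S)\sim P\in\mathcal F$, let $A=A(X,S)$ take values in $\mathcal A$, and let $h>0$. On an extended probability space there is a variable $X^*$, and there is a step function $\lambda:\mathbb R\to\mathcal A$, such that:*

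*(a) the CDF of $X^*$ lies in the p-box, and $A=\lambda(X^*)$ almost surely;*

*(b) $|X^*-X|\le3h$ and $\mathbb E\bigl|\mathbb E[X^*-X\mid X,S]\bigr|\le8Vh^2$;*

*(c) if $d(x)$ is the distance from $x$ to the jumps of $\lambda$, then for every $\sigma>0$,*

$$
\mathbb E\min\{1,\sigma^2/d(X^*)^2\}\le57m\sigma\,(3/h+2V).
$$

*Proof. Step 1: an unbiased move.* Let $I_j=((j-\frac12)h,(j+\frac12)h]$ for $j\in\mathbb Z$. Add to $X$ an independent uniform variable on $(-h/2,h/2)$, and let $N$ be the index of the cell containing the sum. Then $\mathbb E[hN\mid X,S]=X$ and $|hN-X|\le h$.

Partition $I_j$ into sets $I_{j,a}$ of lengths $h\Pr(A=a\mid N=j)$. Take one central interval and then pairs of intervals placed symmetrically about $jh$, so that at most $2m-1$ intervals are used. A cell with $\Pr(N=j)=0$ receives a single label. Let $\tilde\lambda=a$ on $I_{j,a}$.

Given $(X,S,N)$, draw $\tilde X$ uniformly from $I_{N,A}$. Then

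$$
\tilde\lambda(\tilde X)=A,\qquad \mathbb E[\tilde X\mid X,S]=X,\qquad|\tilde X-X|\le3h/2 .
$$

Given $N=j$, the variable $\tilde X$ is uniform on $I_j$. Hence, if $F$ is the CDF of $X$, the CDF $F_h$ of $\tilde X$ is the piecewise linear function with

$$
F_h\bigl((j+\tfrac12)h\bigr)=\frac1h\int_{jh}^{(j+1)h}F .
$$

*Step 2: returning to the p-box.* The map $F\mapsto F_h$ is linear, preserves order and fixes affine functions. Let $G$ be either bound of the p-box. Let $V_j$ be the variation of its density on $[(j-1)h,(j+1)h]$. On that interval $G$ is within $hV_j$ of an affine function, so $|G_h-G|\le2hV_j$ on $I_j$. Since $\sum_jV_j\le2V$, we obtain $\|G_h-G\|_1\le4Vh^2$.

Let $F^*$ be the pointwise median of $\underline F$, $F_h$ and $\overline F$. It is a Lipschitz CDF in the p-box. Because $\underline F_h\le F_h\le\overline F_h$,

$$
\|F^*-F_h\|_1\le\|\underline F_h-\underline F\|_1+\|\overline F_h-\overline F\|_1\le8Vh^2 .
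$$

Set $X^*=(F^*)^{-1}(F_h(\tilde X))$. This variable has CDF $F^*$, and $\mathbb E|X^*-\tilde X|\le8Vh^2$.

The function $F^*$ lies pointwise between $F$ and $F_h$, so its quantile function lies between theirs. Those two quantile functions differ by at most $3h/2$. Thus $|X^*-\tilde X|\le3h/2$, and (b) follows.

We have $\tilde X=\tau(X^*)$ almost surely, where $\tau=F_h^{-1}\circ F^*$ is nondecreasing. Replace $\tau(x)$ by its projection onto $[x-3h/2,x+3h/2]$. This preserves both monotonicity and the almost sure identity. Then $\lambda=\tilde\lambda\circ\tau$ satisfies (a).

*Step 3: the mass near the jumps.* The function $\tau$ maps the open interval of length $3h$ centred at $jh$ into seven cells. So $\lambda$ has at most $14m$ jumps in that interval, and all other jumps are at distance at least $h$ from $I_j$. Since $\int_{\mathbb R}\min\{1,\sigma^2/x^2\}\,dx=4\sigma$,

$$
\int_{I_j}\min\{1,\sigma^2/d(x)^2\}\,dx\le56m\sigma+\sigma\le57m\sigma .
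$$

Almost everywhere, the density of $F^*$ equals that of $\underline F$, $F_h$ or $\overline F$. Its essential suprema over the cells therefore sum to at most $1/h+2(1/h+V)$. This proves (c). ∎

*Proof of Theorem 1.* Fix $P\in\mathcal P$. Apply Lemma 1 with $A$ a best strategy at $(X,S)$, and let $Q\in\mathcal F$ be the law of $(X^*,S)$. By (A3) and Lemma 1(b),

$$
\bigl|\mathbb E[b(X^*,S)-b(X,S)]\bigr|\le\eta:=L\{8Vh^2+(3h)^\alpha\}
$$

for every $b$ among the $\mathrm{NB}_a$ and the $\psi_i$. In particular $g(Q)\le g(P)+\eta$. Since $A$ is a function of $(X,S)$, the same expansion gives

$$
\mathbb E\,\mathrm{NB}_A(X^*,S)\ge\mathbb E_PM-\eta .
$$

Under $Q$, use the policy $\lambda(\widehat X(Y))$. It can differ from $A$ only if $|\widehat X-X^*|\ge d(X^*)$. Chebyshev's inequality and Lemma 1(c), with $\sigma=n^{-1/2}$, give

$$
\mathrm{EVSI}(Q)\ge\mathrm{EVPI}(P)-2\eta-114Bm\sigma(3/h+2V).
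$$

Proposition 2 replaces $Q$ by a member of $\mathcal P$, at a further cost of at most $4B\eta/r$.

If $m\sigma\le1$, take $h=(m\sigma)^{1/(\alpha+1)}$. The total loss is at most

$$
\{L(8V+9)(2+4B/r)+114B(3+2V)\}\,h^\alpha .
$$

Taking the supremum over $P$ proves (b) in this case. If $m\sigma>1$, use $\mathrm{EVPI}\le2B$.

Observing $X$ exactly is a design of precision at least $n$ for every $n$, so (a) follows. ∎

**Remark 1 (The upper endpoint does not rank inputs).** Part (a) holds even when the net benefits do not involve $X$. All inputs for which (A1)–(A3) hold have the same upper EVPPI endpoint.

### 3.2 A matching lower bound for every design

**Theorem 2 (The rate cannot be improved).** *For every $m\ge2$ and $\alpha\in[1,2]$ there is a model satisfying (A1)–(A3), with $B=L=V=1$, $k=0$ and a standard normal marginal for $X$, with the following property. For every $n$ and every design of precision at most $n$,*

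$$
\overline{\mathrm{EVPI}}-\overline{\mathrm{EVSI}}\ge2^{-12}\min\{1,m^2/n\}^{\alpha/(2\alpha+2)} .
$$

The model does not depend on $n$. For the normal trial, Theorems 1 and 2 therefore determine its gap up to absolute constants, jointly in $m$ and $n$.

The proof rests on a trade-off. If a label can be read from $X$, then either it switches often, or conditioning on it distorts the distribution of $X$. The next lemma states this with a constant that will also be needed in Section 4.

**Lemma 2 (Switching inequality).** *Let $I$ be a compact interval. Let $f_a:I\to[0,1]$ be measurable with $\sum_af_a=1$, and let $\chi_a:I\to[0,1]$ be Lipschitz with $\sum_a\chi_a\le1$. Let $u_a$ be any primitive of $mf_a-1$, and put $\beta=\int_I(1-\sum_af_a\chi_a)$. Then for every $w>0$,*

$$
\frac1m\sum_a\int_I\min\{|u_a|,w\}^\alpha+\frac{\alpha\,w^{\alpha+1}}{(\alpha+1)(m-1)}\sum_a\int_I|\chi_a'|\ \ge\ w^\alpha\bigl(|I|-2\beta-4w\bigr).
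$$

*Proof.* Put $\kappa=1-1/m$ and

$$
e_a=(m-1)f_a(1-\chi_a)+\chi_a(1-f_a)\ge0 .
$$

Expanding gives

$$
\kappa=e_a+u_a'\,(\chi_a-\kappa),\qquad \frac1m\sum_ae_a\le1-\sum_af_a\chi_a .
$$

Define $H$ by $H(0)=0$ and $H'(t)=w^\alpha-\min\{|t|,w\}^\alpha$. Then $0\le H'\le w^\alpha$ and $|H|\le H_*:=\alpha w^{\alpha+1}/(\alpha+1)$. Multiply the identity for $\kappa$ by $H'(u_a)$ and integrate by parts:

$$
\kappa\int_IH'(u_a)\le w^\alpha\int_Ie_a+H_*\Bigl(2+\int_I|\chi_a'|\Bigr).
$$

Average over $a$ and divide by $\kappa$. Since $\kappa\ge\frac12$ and $m\kappa=m-1$,

$$
\frac1m\sum_a\int_IH'(u_a)\le2w^\alpha\beta+4w^{\alpha+1}+\frac{H_*}{m-1}\sum_a\int_I|\chi_a'| .
$$

Substituting the definition of $H'$ completes the proof. ∎

*Proof of Theorem 2.* Let $X$ be standard normal and put $U=\Phi(X)$. Let $S=(T,\xi)$, where $T$ is uniform on $[0,1]$ and $\xi$ is uniform on $\mathcal A$ and independent of $T$. Let $\mathcal P$ contain all couplings of $X$ with $S$. Define

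$$
\mathrm{NB}_a=\mathbf 1\{\xi=a\}\,M,\qquad M=1-\tfrac12|U-T|^\alpha .
$$

To check (A3), note that $v\mapsto\frac12|v-t|^\alpha$ has slope at most $1$ on $[0,1]$ and first-order remainder at most $|v'-v|^\alpha$. The function $\Phi$ has slope at most $0.4$ and first-order remainder at most $0.4\min\{|x'-x|,|x'-x|^2\}$. So the composition satisfies (A3) with $L=1$.

Put $\kappa=1-1/m$. Since $g(P)\ge\mathbb E_PM/m$, we have $\mathrm{EVPI}(P)\le\kappa$. Equality holds when $T=U$, so $\overline{\mathrm{EVPI}}=\kappa$.

Now fix $P\in\mathcal P$ and a policy $\delta$. Write

$$
q=\mathbb E|U-T|^\alpha,\qquad\varepsilon=\Pr(\delta(Y)\ne\xi).
$$

Because $M\ge\frac12$ and $\kappa\ge\frac12$,

$$
\mathbb E\,\mathrm{NB}_{\delta(Y)}-g(P)\le\kappa\,\mathbb EM-\frac\varepsilon2\le\kappa-\frac{q+\varepsilon}4. \tag{2}
$$

We bound $q+\varepsilon$ from below.

*The distortion term.* Let $f_a(v)=\Pr(\xi=a\mid U=v)$ and $u_a(v)=\int_0^v(mf_a-1)$. Then $u_a(0)=u_a(1)=0$. Given $\xi=a$, the variable $U$ has CDF $v+u_a(v)$ and $T$ is uniform. Optimality of the comonotone coupling gives

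$$
q\ge\frac1m\sum_a\int_0^1|u_a|^\alpha(1+u_a')=\frac1m\sum_a\int_0^1|u_a|^\alpha .
$$

*The switching term.* Let $p_a(v)=\Pr(\delta(Y)=a\mid U=v)$. The design depends only on $X$, so

$$
\varepsilon=\int_0^1\sum_af_a(1-p_a).
$$

The normal density exceeds $\frac14$ between its quartiles. Hence $p_a$ is $4\sqrt n$-Lipschitz on $I=[\frac14,\frac34]$.

Let $\chi_a$ be $4p_a-2$ truncated to $[0,1]$. At each point at most one $\chi_a$ is nonzero. Also $1-\chi_a\le2(1-p_a)$, so $\beta\le2\varepsilon$.

Almost everywhere on $I$, the sum $\sum_a|\chi_a'|$ is at most $16\sqrt n$, and it vanishes unless $\frac12<\max_ap_a<\frac34$. On that set the conditional error probability exceeds $\frac14$, so the set has measure at most $4\varepsilon$. Therefore

$$
\sum_a\int_I|\chi_a'|\le64\sqrt n\,\varepsilon .
$$

Lemma 2 now gives

$$
q+\frac{128\sqrt n\,w^{\alpha+1}}m\,\varepsilon\ge w^\alpha\bigl(\tfrac12-4\varepsilon-4w\bigr).
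$$

Take $w=\frac1{16}\min\{1,m/\sqrt n\}^{1/(\alpha+1)}$. The coefficient of $\varepsilon$ on the left is then at most $\frac12$, and $4w^\alpha\le4w\le\frac14$. Hence $q+\varepsilon\ge w^\alpha/4$. By (2), the gap is at least $w^\alpha/16$, which proves the theorem. ∎

**Remark 2 (The role of the known marginal).** A p-box that is wide everywhere gives faster convergence. Suppose that $\underline F^{-1}-\overline F^{-1}$ is bounded below by a positive constant, and write $X=F^{-1}(U)$ with $U$ uniform. For small $h$, choose $X^*$ in the lattice $h(\mathbb Z+A/m)$, within $h$ of $X$ and between $\overline F^{-1}(U)$ and $\underline F^{-1}(U)$. Its law lies in the p-box.

With $h=2m\sqrt{(\log n)/n}$, the nearest point of $(h/m)\mathbb Z$ recovers $A$ from the normal trial with error probability at most $n^{-1/2}$. The proof of Theorem 1 then gives a gap of $O(m\sqrt{(\log n)/n})$. The marginal in Theorem 2 forbids such empty spaces between labels.

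### 3.3 The lower endpoint converges faster

**Proposition 1 (Rates for the lower endpoint).** *Assume (A1)–(A3), and let $c$ denote a constant depending only on $B,L,V,r$.*

*(a) (General models.) Every design of precision at least $n$ satisfies $\underline{\mathrm{EVPPI}}-\underline{\mathrm{EVSI}}\le c/\sqrt n$.*

*(b) (Additive models.) Suppose that $\alpha=2$, that $\underline F=\overline F$, and that each $\mathrm{NB}_a$ is a function of $x$ plus a function of $s$. For the normal trial the bound improves to $c/n$, and this order is sharp.*

*Proof.* Fix $P\in\mathcal P$. Given $Y$, draw $X^*$ from the posterior law of $X$, independently of $(X,S)$. The pair $(X,X^*)$ is exchangeable, and $\mathbb E(X^*-X)^2\le2/n$. The law $Q$ of $(X^*,S)$ belongs to $\mathcal F$.

Let $\eta$ bound the absolute values of

$$
\mathbb E[b(X^*,S)-b(X,S)]\quad\text{and}\quad\mathbb E[\mathrm{NB}_{\delta(X^*)}(X^*,S)-\mathrm{NB}_{\delta(X^*)}(X,S)] \tag{3}
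$$

for all $b$ in (A3) and all policies $\delta$. The choice $\delta(X^*)$ is a randomized policy based on $Y$. Hence $W_X(Q)\le W_Y(P)+\eta$, and also $g(Q)\ge g(P)-\eta$. Proposition 2 gives

$$
\underline{\mathrm{EVPPI}}\le\mathrm{EVSI}(P)+(2+4B/r)\,\eta .
$$

(a) By (A3) we may take $\eta=L\{(2/n)^{1/2}+(2/n)^{\alpha/2}\}$.

(b) Let $\rho$ be the density of $Y$. Then $\int|\rho'|\le V$. Tweedie's formula [15] states that $\mathbb E[X\mid Y]=Y+\rho'(Y)/(n\rho(Y))$. It follows that

$$
\mathbb E\bigl|\mathbb E[X^*-X\mid X,S]\bigr|\le V/n .
$$

So the first expression in (3) is at most $L(V+2)/n$ in absolute value. By additivity, the second does not involve $S$. Expanding it about $X^*$ and using exchangeability gives the same bound. Equation (1) shows that the order is sharp. ∎

## 4. Worked example

### 4.1 A linear model with a known correlation

One might expect more smoothness to improve the exponent $1/3$. The following example shows that even linearity does not.

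A treatment has an efficacy input $X$ and a harm input $S$. Each is uniform on $[0,1]$, and their correlation is $\frac12$. Let $\mathcal P$ contain every joint law with these properties, and set

$$
\mathrm{NB}_0=0,\qquad\mathrm{NB}_1=D:=X-2S+\tfrac12 .
$$

The correlation constraint reads $\mathbb E[XS]=\frac7{24}$. This value is interior to the attainable range $[\frac16,\frac13]$, so (A1)–(A3) hold with $\alpha=2$. Every admissible measure has $\mathbb ED=0$ and $\mathbb ED^2=\frac14$. In particular $g\equiv0$.

**Theorem 3 (Exact asymptotics).** *In this model:*

*(a) (Unattained ceiling.) $\overline{\mathrm{EVPI}}=\overline{\mathrm{EVPPI}}=\frac14$, but every admissible measure has $\mathrm{EVPPI}<\frac14$.*

*(b) (Leading constant.) For the normal trial, as $n\to\infty$,*

$$
\overline{\mathrm{EVSI}}=\frac14-\Bigl(\frac9{128\pi n}\Bigr)^{1/3}+O(n^{-1/2}).
$$

*Proof.* (a) We have $\mathrm{EVPI}=\frac12\mathbb E|D|\le\frac14$, with equality exactly when $|D|=\frac12$ almost surely. This means that $X$ is the fractional part of $2S$. That coupling is admissible, and under it $D$ is independent of $X$. So the only measure with $\mathrm{EVPI}=\frac14$ has $\mathrm{EVPPI}=0$. Theorem 1(a) gives the remaining claim.

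(b) Put $w=(3/(4\sqrt{\pi n}))^{1/3}$. We must show that the gap is $w^2/2+O(w^3)$.

*Step 1: an identity for the loss.* For a policy $\delta$, let

$$
p(x)=\Pr(\delta(Y)=0\mid X=x),\qquad R=X+p(X).
$$

The value of the policy is $\mathbb E[(\frac12-p(X))D]$. Since $R-2S=D-(\frac12-p(X))$, squaring gives

$$
\frac14-\mathbb E\,\mathrm{NB}_{\delta(Y)}=\frac{q+\varepsilon}2,\qquad q=\mathbb E(R-2S)^2,\quad\varepsilon=\int_0^1p(1-p). \tag{4}
$$

The function $p$ extends to a bounded real-analytic function on $\mathbb R$. So $x+p(x)$ is analytic and nonconstant, and the CDF $G$ of $R$ is continuous. Optimality of the comonotone coupling gives

$$
q\ge\int_0^2(2G(z)-z)^2\,dG(z)=\frac12\int_0^2(2G(z)-z)^2\,dz, \tag{5}
$$

with equality when $S=G(R)$. The last identity holds because $2G(z)-z$ vanishes at $0$ and at $2$.

For an indicator function $f$, let $G_f$ be the CDF of $R_f=X+f(X)$. It is $1$-Lipschitz, and

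$$
\|G-G_f\|_1\le\mathbb E|R-R_f|=\int_0^1|p-f|. \tag{6}
$$

Put $f_0=1-f$ and $f_1=f$. For $a\in\{0,1\}$, the function

$$
u_a(x)=2G_f(a+x)-(a+x),\qquad x\in[0,1],
$$

is a primitive of $2f_a-1$.

*Step 2: the lower bound on the gap.* If $p\equiv0$ or $p\equiv1$, the policy has value zero. Otherwise $0<p<1$ everywhere. Take $f=\mathbf 1\{p>\frac12\}$, so that $\int|p-f|\le2\varepsilon$. The map $t\mapsto\min\{|t|,w\}^2$ is $2w$-Lipschitz. Hence (5) and (6) give

$$
q+4w\varepsilon\ge\frac12\sum_a\int_0^1\min\{|u_a|,w\}^2 .
$$

Let $z(x)=\Phi^{-1}(p(x))$. The Neyman–Pearson lemma gives $p(x')\le\Phi(z(x)+\sqrt n\,|x'-x|)$, so $z$ is $\sqrt n$-Lipschitz. Define

$$
\Gamma(t)=\sqrt\pi\int_{-\infty}^t\Phi(y)\Phi(-y)\,dy,\qquad\chi_1=\Gamma(z),\qquad\chi_0=\Gamma(-z).
$$

Since $\int_{\mathbb R}\Phi(y)\Phi(-y)\,dy=1/\sqrt\pi$, we have $\chi_0+\chi_1=1$. Moreover,

$$
\sum_a\int_0^1|\chi_a'|\le2\sqrt{\pi n}\,\varepsilon .
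$$

The Mills ratio bound $\Phi(y)\le\sqrt{\pi/2}\,\Phi'(y)$ for $y\le0$ gives

$$
1-\sum_af_a\chi_a=\Gamma(-|z|)\le3\Phi(-|z|)=3|p-f| .
$$

Thus $\beta\le6\varepsilon$. Apply Lemma 2 with $m=\alpha=2$ and $I=[0,1]$. Our choice of $w$ makes $\frac23w^3\cdot2\sqrt{\pi n}=1$, so

$$
q+4w\varepsilon+\varepsilon\ge w^2(1-12\varepsilon-4w).
$$

Consequently $q+\varepsilon\ge w^2(1-4w)/(1+4w+12w^2)$, whatever the measure and the policy. By (4), the gap is at least $w^2/2-O(w^3)$.

*Step 3: a periodic policy.* Let $\ell=\lceil1/(4w)\rceil$ and $\omega=1/(4\ell)=w+O(w^2)$. Let $\Lambda$ be the triangle wave defined by $\Lambda(y)=-y$ on $[-\omega,\omega]$ and $\Lambda(y+2\omega)=-\Lambda(y)$. For a shift $|\tau|\le\omega$, put

$$
f(y)=\tfrac12\{1+\Lambda'(y-\tau)\}.
$$

This indicator is $1$-periodic and has $2\ell$ jumps per unit length. Hence $\int_0^1|f(x+s)-f(x+t)|\,dx\le2\ell|s-t|$.

Choose strategy $0$ exactly when $f(Y)=1$. If $\zeta,\zeta'$ are independent $\mathrm N(0,1/n)$ variables, then

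$$
p(x)=\mathbb Ef(x+\zeta),\qquad p(x)(1-p(x))=\tfrac12\mathbb E|f(x+\zeta)-f(x+\zeta')| .
$$

It follows that

$$
\varepsilon\le\frac{2\ell}{\sqrt{\pi n}}=\frac{2w^3}{3\omega},\qquad\int_0^1|p-f|\le\frac{2\ell}{\sqrt n}=O(w^2). \tag{7}
$$

For this $f$ we have $u_1(x)=-u_0(x)=\Lambda(x-\tau)-\tau$. This function vanishes at $0$ and $1$, and

$$
|u_1|\le2\omega,\qquad\int_0^1u_1=-\tau,\qquad\int_0^1u_1^2=\frac{\omega^2}3+\tau^2 .
$$

*Step 4: an admissible measure.* Set $S=G(R)$, which is uniform. We choose $\tau$ so that the correlation is exactly $\frac12$.

First consider the uniform variable $S_f=G_f(R_f)$. It satisfies $2S_f=X+f(X)+u_1(X)u_1'(X)$. Integration by parts gives

$$
\mathbb E[2XS_f]=\frac7{12}+\frac\tau2-\frac12\int_0^1u_1^2 .
$$

The pair $(S,G_f(R))$ is comonotone, and $S_f$ has the same law as $S$. Hence

$$
\mathbb E|S-G_f(R)|\le\mathbb E|S_f-G_f(R)|\le\mathbb E|R_f-R| .
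$$

By (7), $\mathbb E|S-S_f|=O(w^2)$. Therefore, uniformly for $|\tau|\le\omega$,

$$
\mathbb E[2XS]=\frac7{12}+\frac\tau2+O(w^2).
$$

The left side is continuous in $\tau$, because $R$ varies continuously in the supremum norm and each $G$ is continuous. For large $n$, the intermediate value theorem gives a shift with $\mathbb E[XS]=\frac7{24}$. Any such shift satisfies $\tau=O(w^2)$. The corresponding law of $(X,S)$ belongs to $\mathcal P$.

*Step 5: its value.* Let $e=G-G_f$. By (6) and (7), $\|e\|_1=O(w^2)$. Since $G$ is nondecreasing and $G_f$ is $1$-Lipschitz, $\|e\|_\infty^2\le2\|e\|_1$. Thus $\|e\|_\infty=O(w)$. Equality in (5) now gives

$$
q=\int_0^1u_1^2+O(w)\,\|e\|_1=\frac{w^2}3+O(w^3).
$$

Together with (4) and (7), this bounds the gap by $w^2/2+O(w^3)$. ∎

### 4.2 What a parametric dependence model misses

The Gaussian copula with uniform marginals and correlation $\frac12$ has normal correlation $\varrho=2\sin(\pi/12)$. Two copies of $S$ drawn independently given $X$ have normal correlation $\varrho^2=2-\sqrt3$. The arcsine formula for the rank correlation therefore gives

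$$
\mathbb E\bigl(\mathbb E[D\mid X]\bigr)^2=\frac2\pi\arcsin\Bigl(1-\frac{\sqrt3}2\Bigr)-\frac1{12}<0.0023 .
$$

By Cauchy–Schwarz, the EVPPI under this copula is below $0.024$. That is less than a tenth of the upper endpoint $\frac14$. The correlation is known exactly here, so refining a correlation grid cannot reduce the discrepancy.

### 4.3 The implied trial size

Suppose that the decision affects $N_{\mathrm{pop}}$ people and that a trial of precision $n$ costs $n$. The upper endpoint of the expected net benefit of sampling is $N_{\mathrm{pop}}\,\overline{\mathrm{EVSI}}-n$. By Theorem 3(b), its maximizer satisfies

$$
n\sim\frac{N_{\mathrm{pop}}^{3/4}}{(384\pi)^{1/4}}\qquad(N_{\mathrm{pop}}\to\infty).
$$

The classical rate (1) gives the order $N_{\mathrm{pop}}^{1/2}$ instead.

## 5. Discussion

### 5.1 What changes when dependence is unknown

An admissible measure may store the identity of the best strategy in the fine position of the studied input. Marginal information and nondegenerate moment constraints do not prevent this. They only determine how much value is lost in doing so.

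For a fixed number of strategies and smooth net benefits, stripes of width $h$ cost order $h^2$ through displacement and order $1/(h\sqrt n)$ through misreading. Balancing the two gives the cube root. Theorems 2 and 3 show that, in the worst case, no other dependence structure does better.

This affects the threshold classification of [1]. Suppose that a threshold lies below the upper EVPI endpoint. Then a sufficiently precise study of any input satisfying (A1)–(A3) cannot be classified as robustly below that threshold. To reach such a verdict, the analyst must assume more, for example independence or a restricted copula family.

### 5.2 Computation and limitations

Theorem 1 gives a two-sided bound on the upper EVSI endpoint in terms of the upper EVPI endpoint. The latter is a concave maximization problem [1, Theorem 1]. The constants in Theorems 1 and 2 are not optimized.

The nearly extremal measures depend on $n$ and are finely striped. An analyst may find them implausible, in which case the credal set should exclude them explicitly. We have not determined the sharp rate for the lower endpoint in nonadditive models, or for the wide p-boxes of Remark 2. Rule-specific values, such as the $\Gamma$-maximin value, are not treated.

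### 5.3 Conclusion

Under unknown dependence, the upper EVSI endpoint tends to the upper value of perfect information about all inputs. The worst-case distance has order $(m^2/n)^{1/3}$ for smooth models and $(m^2/n)^{1/4}$ for Lipschitz models. The cube root cannot be improved even when the model is linear and its marginals and correlation are known exactly.

## Appendix A. A supporting result

**Proposition 2 (Restoring the moment constraints).** *Under (A1) and (A2) there is $r>0$ with the following property. Let $P\in\mathcal P$ and $Q\in\mathcal F$ satisfy $\|\mathbb E_Q\psi-\mathbb E_P\psi\|_\infty\le\eta$. Then there is $Q'\in\mathcal P$ such that, for every signal $Z$,*

$$
|\mathrm{VOI}_Z(Q')-\mathrm{VOI}_Z(Q)|\le4B\eta/r .
$$

*If $k=0$, one may take $r=\infty$.*

*Proof.* If $k=0$ or $\eta=0$, take $Q'=Q$. Otherwise let $\mathcal M=\{\mathbb E_P\psi:P\in\mathcal F\}$, and choose $c_0\in C$ in the relative interior of $\mathcal M$. Choose $r$ so that $\mathcal M$ contains every point of its affine hull within sup-distance $r$ of $c_0$.

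Put $v=\mathbb E_Q\psi-\mathbb E_P\psi$. There is $P_1\in\mathcal F$ with $\mathbb E_{P_1}\psi=c_0-rv/\eta$. Let $t=\eta/(\eta+r)$ and $Q'=(1-t)Q+tP_1$. Then $Q'\in\mathcal F$, and

$$
\mathbb E_{Q'}\psi=(1-t)\,\mathbb E_P\psi+tc_0\in C .
$$

Passing from $Q$ to $Q'$ changes the value of every policy by at most $2Bt$. So $W_Z$ and $g$ each change by at most $2Bt\le2B\eta/r$. ∎
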